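\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Optimal Polynomial Update Time for Approximate\\
Nearest Neighborhood Embeddings of Dynamic Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $d$-nearest neighborhood embedding represents each node of a graph by the $d$ nodes closest to it. It was introduced for dynamic graph regression, with a bound of $O(d^d)$ on the number of rows that one edge update changes. We ask what the embedding costs when the $i^{th}$ node of a row may be $\alpha$ times as far away as the true $i^{th}$ nearest node.

We show that every fixed stretch $\alpha>1$ makes the cost polynomial in $d$, and that for $\alpha<2$ the optimal exponent is a step function of $\alpha$. Let $\lambda=\log_2\frac{\alpha}{\alpha-1}$, and suppose that $\lambda$ is not an integer. For $1<\alpha<4/3$, the optimal amortized number of changed rows is $\Theta(d^{\lceil\lambda\rceil})$, and the optimal amortized time for maintaining the matrix is $\Theta(d^{\lceil\lambda\rceil+1})$. For $4/3<\alpha<2$, the same holds up to powers of $\log d$. Our algorithm is deterministic, and its update time depends neither on the size of the graph nor on its degrees. The lower bound is unconditional. As a consequence, least squares regression over this embedding can be maintained exactly in $\mathrm{poly}(d)$ time per update.
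\end{abstract}

\section{Introduction}
\label{sec:introduction}

In {\em graph regression}, every node of a graph $G$ has a measured value and a row in an $n\times d$ matrix embedding $\mathbf M$. If $\mathbf b$ is the vector of measured values, the task is to find a vector $\mathbf x$ that minimizes
\[
\|\mathbf M\cdot\mathbf x-\mathbf b\|_2 .
\]
When $G$ changes, first the embedding has to be repaired and then the solution. The second step is cheap if the first one changes few rows.

Chehreghani~\cite{source} obtained update times that are sublinear in $n$, and even independent of $n$, by combining sketching with the {\em $d$-nearest neighborhood embedding}. In this embedding, the row of a node lists the $d$ nodes closest to it. His analysis allows $O(d^d)$ changed rows and $O(d^{d+2})$ time per edge update, and treats both as constants. So the dependence on $d$ is dominated by the embedding and not by the linear algebra.

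For a description of the surroundings of a node, it matters little whether a listed node is at distance $20$ or $21$. This suggests a question: {\em if the listed nodes may be too far away by a factor $\alpha$, how stable can the embedding be, and how fast can it be maintained?} Put
\[
\lambda=\log_2\frac{\alpha}{\alpha-1},
\qquad
\alpha_j=\frac{2^j}{2^j-1},
\]
so that $\lambda=j$ exactly when $\alpha=\alpha_j$. For fixed $\alpha\in(1,2)$, we prove the following.

\begin{itemize}
\item (Theorem~\ref{theorem:upper} and Corollary~\ref{corollary:regression}).
Let $j=\lfloor\lambda\rfloor+1$. A deterministic algorithm maintains an embedding of stretch $\alpha$ with $O(d^j)$ changed rows and $O(d^{j+1})$ time per update, both amortized. The worst-case bounds are larger by a factor $O(d^2)$. The exact regression solution for this embedding is maintained in $O(d^{j+2})$ amortized time. If $j=2$, these bounds carry additional powers of $\log d$.
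\item (Theorem~\ref{theorem:lower} and Corollary~\ref{corollary:tight}).
Every algorithm changes $\Omega(d^{\lceil\lambda\rceil})$ rows and $\Omega(d^{\lceil\lambda\rceil+1})$ entries per update on some sequence of forests. This holds even if the algorithm is randomized and knows the sequence in advance.
\end{itemize}

The two exponents agree unless $\alpha$ is one of the breakpoints $4/3,8/7,16/15,\dots$ The optimal amortized costs are therefore as follows.

\begin{center}
\begin{tabular}{c|c|c}
stretch & changed rows & update time\\ \hline
$4/3<\alpha<2$ & $\Omega(d^2)$, $O(d^2\log d)$ & $\Omega(d^3)$, $O(d^3\log^2 d)$\\
$8/7<\alpha<4/3$ & $\Theta(d^3)$ & $\Theta(d^4)$\\
$16/15<\alpha<8/7$ & $\Theta(d^4)$ & $\Theta(d^5)$\\
$\alpha_j<\alpha<\alpha_{j-1}$, $j\ge3$ & $\Theta(d^j)$ & $\Theta(d^{j+1})$
\end{tabular}
\end{center}

An update is expensive when the searches of many nodes pass through the updated edge. Our algorithm uses the fact that such nodes are close to one another, so they can stop searching and list each other. This alone gives stretch about $2$. We then give a step that doubles the radius of the search while keeping its additive error almost unchanged, and that multiplies the cost by $O(d)$. The lower bound shows that each of these factors of $d$ is necessary.

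Section~\ref{sec:preliminaries} fixes the definitions and the model, and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:clustering} develops two clustering techniques, from which Section~\ref{sec:algorithm} builds the algorithm. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:discussion} treats the breakpoints and the limits of the results, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:preliminaries}

The graph $G$ is simple, undirected and unweighted, and its nodes have identifiers in $\{1,\dots,n\}$. We write $B(x,r)=\{y:\dist(x,y)\le r\}$, and $G[X]$ for the subgraph induced by $X$. Throughout, $d\ge2$ and $D=d+1$. For a matrix $\mathbf A$, we denote its transpose by $\mathbf A^*$ and its pseudoinverse by $\mathbf A^\dag$. Constants in asymptotic notation depend only on $\alpha$, or on $j$ where no $\alpha$ is given.

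Suppose that the component of $x$ contains $c$ other nodes, and let $\tau_1(x)\le\dots\le\tau_c(x)$ be their distances from $x$. Since $G$ is unweighted, $\tau_i(x)\le i$.

\begin{definition}
\label{def:embedding}
An {\em $\alpha$-approximate $d$-nearest neighborhood} of $x$ is a list $y_1,\dots,y_{\min\{c,d\}}$ of distinct nodes other than $x$ such that $\dist(x,y_i)\le\alpha\,\tau_i(x)$ for all $i$. An {\em $\alpha$-approximate embedding} is a matrix $\mathbf M$ with $d$ columns in which the row of every node is such a list, padded with zeros.
\end{definition}

For $\alpha=1$ this is the embedding of \cite[Definition~2]{source}, with rows sorted by distance. We will assemble the rows from objects that each deal with a single radius.

\begin{definition}
\label{def:sample}
A set $N$ of at most $D$ nodes is an {\em $(a,a')$-sample at $x$} if $N\subseteq B(x,a')$, and either $|N|=D$ or $N\supseteq B(x,a)$.
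\end{definition}

An {\em update} inserts or deletes an edge or an isolated node. Inserting or deleting a node together with a constant number of edges, as in \cite{source}, is a constant number of updates. Amortized bounds refer to sequences that start from the graph with no nodes. An algorithm {\em maintains} $\mathbf M$ if it stores all entries of $\mathbf M$ explicitly after each update.

We use a word RAM and assume constant-time access to tables indexed by pairs, such as the adjacency relation. Lazily initialized arrays provide this deterministically. With hash tables instead, the space is linear in the size of $G$ for fixed $d$, and the time bounds hold in expectation. In the regression step, an arithmetic operation has unit cost.

\section{Related work}
\label{sec:related}

Chehreghani~\cite{exact} maintained the exact solution of graph regression in $O(nd)$ time per update, for embeddings that change by a matrix of constant rank. In \cite{source} he introduced {\em edge-update-efficient} embeddings, in which an edge update changes a bounded number $K$ of rows, and gave the $d$-nearest neighborhood embedding as an example. This is the work closest to ours. Jiang, Peng and Weinstein~\cite{jpw} studied least squares under insertions and deletions of rows. In their setting the changed rows are the input, whereas here the difficulty is to keep them few and to find them.

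Har-Peled~\cite{harpeled} computed the exact $d$ nearest nodes of all nodes of a static weighted graph with $m$ edges in $O(d(n\log n+m))$ time. Fully dynamic algorithms for distances with stretch close to $1$, such as those of van den Brand, Forster and Nazari~\cite{bfn}, have update times polynomial in $n$. We know of no earlier $\mathrm{poly}(d)$ bound for maintaining nearest neighborhoods with stretch below $2$, and of no earlier tradeoff between the stretch and the number of changed rows.

Several of our ingredients have precedents. Truncated breadth-first search is a standard tool for approximate distances~\cite{acim}. Our way of splitting a tree into pieces of comparable size follows Frederickson~\cite{frederickson}. Forming clusters of small radius and prescribed minimum size is the {\em $r$-gather} problem of Aggarwal et al.~\cite{gather}. Epasto et al.~\cite{emmz} maintained constant-factor approximations for it under point updates in doubling metrics. Definition~\ref{def:sample} is essentially their notion of an approximate near neighbor graph. Under edge updates the metric itself changes, so we must also control how many clusters depend on one edge. Finally, merging the lists of one's neighbors is the principle of the NN-Descent heuristic of Dong, Charikar and Li~\cite{nndescent}.

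\section{Clustering techniques}
\label{sec:clustering}

In this section, we cluster the nodes into {\em blocks} and the blocks into {\em groups}. Fix an integer $\sigma$ with $1\le\sigma\le d$, and put
\begin{equation}
\label{eq:sk}
s=\begin{cases}0&\text{if }\sigma=1,\\ 3\sigma&\text{if }\sigma\ge2,\end{cases}
\qquad\qquad
k=\lceil D/\sigma\rceil .
\end{equation}
Then $2\le k\le 3d/\sigma$. The case $\sigma=1$, in which blocks are single nodes, already shows the main ideas. Larger blocks are what makes large radii cheap.

\begin{lemma}
\label{lemma:blocks}
We can maintain a partition of the nodes into blocks such that
\begin{enumerate}
\item every block has fewer than $3\sigma$ nodes, and any two of them are within distance $s$;
\item every block has at least $\sigma$ nodes or is a connected component of $G$.
\end{enumerate}
An update destroys and creates $O(\sigma)$ blocks and takes $O(\sigma^2)$ time. Here a block whose node set changes counts as destroyed and created.
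\end{lemma}

\begin{proof}
For $\sigma=1$ we use singletons, so let $\sigma\ge2$. Each block $X$ stores a node $z$, its {\em hub}, and a spanning tree of $G[X\cup\{z\}]$. The hub need not belong to $X$. This tree has at most $|X|$ edges, so the distance bound follows from the size bound. An isolated node is a block by itself and is the hub of no other block, so node updates are immediate.

Suppose that the edge $uv$ is updated. We destroy the blocks of $u$ and $v$. Let $Y$ be their union, so that $|Y|<6\sigma$. For every other block $X$, the set $X\cup\{z\}$ does not contain both $u$ and $v$, so its tree survives. If $X$ was a component, it still is.

We find the components of $G[Y]$ by $O(\sigma^2)$ adjacency tests. For each such component $C$, we look for an edge from $C$ to a node outside $Y$. For this it suffices to read $|Y|$ entries of each adjacency list. If there is no such edge, $C$ is a component of $G$, and it becomes a block with any of its nodes as the hub. Otherwise, we add $C$ to the block $X$ at the other end of the edge. This edge is not $uv$, so $X$ was not a component and hence $|X|\ge\sigma$. The tree of $X$, this edge and a spanning tree of $C$ form a connected graph, from which we take the new tree of $X$.

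There are $O(\sigma)$ new or enlarged blocks, each with fewer than $9\sigma$ nodes. While one of them, $X$, has at least $3\sigma$ nodes, we split it as follows. Root its tree at the hub, and take a deepest node $y$ with at least $\sigma$ proper descendants. Each child subtree of $y$ has at most $\sigma$ nodes, all of them in $X$. Hence some of these subtrees together have between $\sigma$ and $2\sigma-1$ nodes. They form a block with hub $y$. The other nodes of $X$, more than $\sigma$ in number, form a block with the old hub and the remaining tree. Each block needs $O(1)$ splits, and each split takes $O(\sigma)$ time.
\end{proof}

When a block $X$ is created, we choose one of its nodes as its {\em leader} $w_X$. The next lemma lets every leader search its surroundings without too many searches passing through the same node.

\begin{lemma}
\label{lemma:groups}
Let $\rho\ge0$ be an integer with $\rho=O(d)$, and let $g=k(\rho+\sigma)$. For every block $X$, we can maintain sets $W(X)\subseteq P(X)$ of at most $D$ nodes such that
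\begin{enumerate}
\item[(a)] $P(X)\subseteq B(w_X,\max\{2\rho+s,\rho+1\})$;
\item[(b)] if $|P(X)|<D$, then $P(X)=B(w_X,\rho+1)$ and $W(X)=B(w_X,\rho)$;
\item[(c)] every node lies in $W(X)$ for fewer than $k$ blocks $X$, called its {\em watchers}, and stores a list of them.
\end{enumerate}
Call a block {\em touched} by an update if it is created or destroyed, or if its sets are reassigned. An update touches $O(g)$ blocks and takes $O(gd^2)$ time, both amortized. In the worst case, these bounds grow by at most a factor $O(d^2)$.
\end{lemma}

\begin{proof}
Every block is either {\em free} or a member of exactly one {\em group}.

\smallskip\noindent{\em Free blocks.}
A free block $X$ stores a {\em probe}. This is a breadth-first search tree from $w_X$ that does not expand nodes of depth $\rho+1$ and halts as soon as it has $D$ nodes. We let $P(X)$ be its node set, and $W(X)$ the set of its nodes of depth at most $\rho$. Then (a) and (b) hold. The search reads only adjacency lists of nodes in $W(X)$, so the probe stays valid until an edge incident to $W(X)$ is updated. Every entry that it reads is a node of $P(X)$, so it takes $O(d^2)$ time.

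\smallskip\noindent{\em Groups.}
Let $H$ be the layered digraph with vertices $(v,t)$, where $v$ is a node and $0\le t\le\rho$. It has an arc $(v,t)\to(v',t+1)$ whenever $v'=v$ or $vv'$ is an edge. We do not store $H$. A group consists of at least $k$ and fewer than $3k$ blocks. It stores a tree in $H$, directed towards its root, whose leaves are exactly the vertices $(w_X,0)$ of its blocks $X$. We keep the following invariant.
\begin{quote}
$(*)$\quad Every vertex of $H$ has an outgoing arc in at most one of the trees.
\end{quote}
A vertex may still be the root of many trees. For every vertex with an outgoing tree arc, we record this arc and its group.

If the root of a group is $(z,t)$, all leaders of the group are within distance $\rho$ of $z$. Since $k\ge2$, none of its blocks is a whole component, so together they have at least $k\sigma\ge D$ nodes. When a group is formed, we choose $D$ of these nodes. For every member $X$, including those that join later, $P(X)$ is this set and $W(X)=\emptyset$. Then $P(X)\subseteq B(w_X,2\rho+s)$, so (a) holds, and (b) is vacuous.

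\smallskip\noindent{\em The update procedure.}
After updating the blocks by Lemma~\ref{lemma:blocks}, we perform three steps.
\begin{enumerate}
\item We dissolve each group that contains a destroyed block. If an edge $uv$ was deleted, we also dissolve each group whose tree has an arc along $uv$. Such an arc leaves a vertex $(u,t)$ or $(v,t)$ with $t<\rho$, so by $(*)$ there are at most $2\rho$ such groups. The surviving members of dissolved groups become free, and so do the newly created blocks.

\item We discard the probes of destroyed blocks. We compute probes for the blocks that have just become free. If an edge was updated, we also recompute the probes of the fewer than $2k$ watchers of its endpoints.

\item While some node $z$ has at least $k$ watchers, we select $k$ of them. (This cannot happen if $\rho=0$.) Each selected block $X$ has a {\em route} in $H$, which starts at $(w_X,0)$, follows the probe of $X$ to $z$, and then stays at $z$ until it reaches $(z,\rho)$. There are two cases.
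\begin{itemize}
\item No vertex on these routes has an outgoing tree arc. Then the $k$ blocks form a new group with root $(z,\rho)$. We build its tree by adding the routes one at a time, each up to its first vertex in the part already built.
\item The route of some $X$ contains a vertex with an outgoing tree arc. Let $y$ be the first such vertex on it, and let $T$ be the tree that owns the arc. Then $X$ alone joins the group of $T$, and we add the route up to $y$ to $T$. The vertex $y$ is not $(w_X,0)$, because $X$ was free. The vertices before $y$ have no outgoing tree arcs and lie in lower layers than the root of $T$, so they were not in $T$. Hence $T$ remains a tree.
\end{itemize}
A block that enters a group discards its probe. If a group reaches $3k$ blocks, we split it at once. Take a vertex $y$ of its tree that has at least $k$ leaves below it, while each of its children has fewer. Some child subtrees of $y$ together have between $k$ and $2k-2$ leaves. With $y$ as the root, they form one new group. The remaining leaves, between $k+2$ and $2k$ in number, form the other, with their paths to the old root. No arc lies in both trees.
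\end{enumerate}
All these operations preserve $(*)$. Each iteration of Step~3 reduces the number of free blocks, and when the loop ends, (c) holds.

\smallskip\noindent{\em Cost.}
Steps~1 and~2 dissolve $O(\rho+\sigma)$ groups, touch $O(g)$ blocks and take $O(gd^2)$ time. An iteration of Step~3, including a possible split, takes $O(k\rho+kd)=O(d^2)$ time.

During $U$ updates, blocks become free $F=O(gU)$ times in total. So free blocks enter groups at most $F$ times, and there are at most $F$ iterations. Consider the sum of $\max\{0,|\Gamma|-2k\}$ over all groups $\Gamma$. It increases only when a block joins an existing group, and then by at most $1$. Every split decreases it by $k$. Hence there are at most $F/k$ splits, and they touch at most $3F$ blocks in total. This proves the amortized bounds.

For the worst case, let $\omega(z)$ be the number of watchers of $z$, and consider $\sum_z\max\{0,\omega(z)-k+1\}$. This sum is $0$ before the update and $O(gd)$ after Step~2, and every iteration decreases it. So there are $O(gd)$ iterations, each of which touches at most $3k=O(d)$ blocks.
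\end{proof}

\section{Dynamic graph regression using approximate neighborhoods}
\label{sec:algorithm}

In Section~\ref{sec:update}, we maintain samples for one radius $r$. In Section~\ref{sec:scales}, we combine $O(\log d)$ radii into an embedding and maintain the regression solution over it.

\subsection{The update algorithm}
\label{sec:update}

The algorithm runs $j$ copies of the structure of Lemma~\ref{lemma:groups}, with radii that roughly double from one copy to the next. A block that does not find $D$ nodes in the $i^{th}$ copy merges the samples, from the previous copy, of the leaders that it watches.

\begin{theorem}
\label{theorem:radius}
Fix $j\ge2$. Let $1\le\sigma\le r\le d$ be integers, let $s$ be as in Equation~\ref{eq:sk}, and put $\Lambda=rd^j/\sigma^{j-1}$. We can maintain an $\bigl(r,\ \alpha_jr+(5j+1)s\bigr)$-sample $N(x)$ at every node $x$. An update changes $O(\Lambda)$ samples and takes $O(\Lambda d)$ time, both amortized. In the worst case, these bounds grow by at most a factor $O(d^2)$.
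\end{theorem}

\begin{proof}
Put $R=\lfloor\alpha_jr\rfloor$ and $R_i=\lceil R/2^{j-i}\rceil$ for $0\le i\le j$. For $1\le i\le j$, put
\[
\rho_i=R_i-R_{i-1}+2s,
\qquad
a_i=R_i-R_0+1+2s .
\]
Since $R_{i-1}=\lceil R_i/2\rceil\ge1$, we have
\begin{equation}
\label{eq:outer}
\max\{2\rho_i+s,\ \rho_i+1\}\le R_i+5s .
\end{equation}
We maintain one partition into blocks. On top of it, for each $i$ we run Lemma~\ref{lemma:groups} with $\rho=\rho_i=O(r)$, and we call its sets $P_i$ and $W_i$. We define sets $N_i(X)$ as follows. If $i=1$ or $|P_i(X)|=D$, then $N_i(X)=P_i(X)$. Otherwise, let
\begin{equation}
\label{eq:union}
U_i(X)=\bigcup_{Y:\ w_Y\in W_i(X)}N_{i-1}(Y),
\end{equation}
and let $N_i(X)$ consist of any $\min\{D,|U_i(X)|\}$ nodes of $U_i(X)$.

\smallskip\noindent{\em Correctness.}
We show by induction on $i$ that $N_i(X)$ is an $(a_i,R_i+5is)$-sample at $w_X$. If $i=1$ or $|P_i(X)|=D$, this follows from Lemma~\ref{lemma:groups}, Equation~\ref{eq:outer} and $a_1=\rho_1+1$.

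In the remaining case, $W_i(X)=B(w_X,\rho_i)$. By induction, every node of $U_i(X)$ is within distance
\[
\rho_i+R_{i-1}+5(i-1)s\le R_i+5is
\]
of $w_X$. Now suppose that $|N_i(X)|<D$. Then $N_i(X)=U_i(X)$. Moreover, every set $N_{i-1}(Y)$ in Equation~\ref{eq:union} has fewer than $D$ nodes, so it contains $B(w_Y,a_{i-1})$. Let $u\in B(w_X,a_i)$. On a shortest path from $w_X$ to $u$, take the node at distance $\min\{\dist(w_X,u),\rho_i-s\}$ from $w_X$, and let $Y$ be its block. Then $\dist(w_X,w_Y)\le\rho_i$, so $Y$ occurs in the union. Since $a_i-\rho_i=a_{i-1}-2s>0$,
\[
\dist(w_Y,u)\le s+(a_i-\rho_i+s)=a_{i-1}.
\]
Hence $u\in N_i(X)$, which completes the induction.

For a node $x$ in block $X$, we set $N(x)=N_j(X)$. From $R>\alpha_jr-1\ge\alpha_j(r-1)$ we get
\[
R_j-R_0=\lfloor R(1-2^{-j})\rfloor=\lfloor R/\alpha_j\rfloor\ge r-1,
\]
so $a_j\ge r+2s$. Since $\dist(x,w_X)\le s$, the set $N(x)$ is an $(r,R+(5j+1)s)$-sample at $x$.

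\smallskip\noindent{\em Maintenance.}
Whenever $U_i(X)$ is defined, we store its nodes in a doubly linked list. For each of them, a counter records how many sets of Equation~\ref{eq:union} contain it. One set can then be added or removed in $O(d)$ time, and $N_i(X)$ can be read off in $O(d)$ time.

After an update, we process $i=1,\dots,j$ in order. Let $t_i$ be the number of blocks touched in the $i^{th}$ copy. Let $c_i$ be the number of blocks that are created or destroyed, or whose set $N_i$ is recomputed. For each touched block, we clear its data for this $i$ and, unless it was destroyed, rebuild them. This takes $O(d^2)$ time, because the union has at most $D$ terms. In particular, $c_1=t_1$.

For $i\ge2$ and an untouched block $X$, the set $W_i(X)$ is unchanged. So $U_i(X)$ can change only through one of the $c_{i-1}$ blocks $Y$ counted in the previous round. For each such $Y$, we visit the fewer than $k$ watchers of $w_Y$ in the $i^{th}$ copy. For each untouched watcher $X$ with $U_i(X)$ defined, we remove the old set $N_{i-1}(Y)$, add the new one, and read off $N_i(X)$ again. (If $Y$ was created or destroyed, one of these two sets is empty.) Thus
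\[
c_i\le t_i+kc_{i-1},
\]
and round $i$ takes $O(t_id^2+kc_{i-1}d)$ time.

By Lemma~\ref{lemma:groups}, $t_i=O(kr)$ amortized, so $c_j=O(rk^j)$. Each block has $O(\sigma)$ nodes, so $O(\sigma rk^j)=O(\Lambda)$ samples $N(x)$ change, and we copy each of them in $O(d)$ time. The total time is $O(rkd^2+\sigma rk^jd)$. This is $O(\Lambda d)$, because $d\le\sigma k$ and $j\ge2$. The worst-case bounds follow in the same way from those of Lemma~\ref{lemma:groups}.
\end{proof}

\subsection{Maintaining the embedding and the solution}
\label{sec:scales}

When $\sigma$ is proportional to $r$, we have $\Lambda=O(d^j/r^{j-2})$. So for $j\ge3$, all radii of a geometric sequence together cost only a constant times as much as the smallest one.

\begin{theorem}
\label{theorem:upper}
Fix $\alpha\in(1,2)$, and let $j=\lfloor\lambda\rfloor+1\ge2$. A deterministic algorithm maintains an $\alpha$-approximate embedding at the following amortized cost per update:
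\begin{itemize}
\item $O(d^j)$ changed rows and $O(d^{j+1})$ time, if $j\ge3$;
\item $O(d^2\log d)$ changed rows and $O(d^3\log^2d)$ time, if $j=2$.
\end{itemize}
In the worst case, these bounds grow by at most a factor $O(d^2)$.
\end{theorem}

\begin{proof}
Since $j>\lambda$, we have $\alpha_j<\alpha$. Fix $\delta\in(0,1)$ with $(1+\delta)(\alpha_j+\delta)\le\alpha$. Put $r_0=0$ and
\[
r_m=\min\{d,\lfloor(1+\delta)(r_{m-1}+1)\rfloor\},
\]
and stop at the first index $\ell$ with $r_\ell=d$. Then $r_1=1$, and $r_m\ge(1+\delta)r_{m-1}$ for $m<\ell$. Hence $r_m\ge(1+\delta)^{m-2}$ for $1\le m\le\ell$, and $\ell=O(\log d)$.

For each $m\ge1$, we apply Theorem~\ref{theorem:radius} with $r=r_m$ and
\[
\sigma=\max\bigl\{1,\lfloor\delta r_m/(15j+3)\rfloor\bigr\}=\Theta(r_m).
\]
Then $(5j+1)s\le\delta r_m$; recall that $s=0$ if $\sigma=1$. We obtain an $(r_m,(\alpha_j+\delta)r_m)$-sample $N^m(x)$ at every node $x$, with $\Lambda_m=O(d^j/r_m^{j-2})$. To form the row of $x$, we concatenate $N^1(x),\dots,N^\ell(x)$, delete $x$ and all but the first occurrence of every other node, and keep at most the first $d$ entries.

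\smallskip\noindent{\em Correctness.}
All entries lie in the component of $x$. Let $i\le d$ be such that $t=\tau_i(x)$ is defined. Since $t\le d$, there is a least $m$ with $r_m\ge t$. Then $r_{m-1}+1\le t$, so $r_m\le(1+\delta)t$. The sample $N^m(x)$ has $d+1$ nodes or contains $B(x,t)$. In both cases, it has at least $i$ nodes other than $x$. So the $i^{th}$ entry of the row exists and comes from one of $N^1(x),\dots,N^m(x)$. Its distance from $x$ is at most $(\alpha_j+\delta)r_m\le\alpha t$.

\smallskip\noindent{\em Cost.}
For each $m$, we store the list $L_m(x)$ that the same rule produces from $N^m(x),\dots,N^\ell(x)$. The row of $x$ is $L_1(x)$. The list $L_m(x)$ can be computed from $N^m(x)$ and $L_{m+1}(x)$ in $O(d)$ time, so a change of $N^m(x)$ reaches the row in $O(md)$ time. Therefore, an update changes $O(\sum_m\Lambda_m)$ rows and takes $O(d\sum_m m\Lambda_m)$ time, amortized. For $j\ge3$, both sums are $O(d^j)$, because $r_m$ grows geometrically. For $j=2$, they are $O(d^2\ell)$ and $O(d^2\ell^2)$. The worst-case factor is inherited from Theorem~\ref{theorem:radius}.
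\end{proof}

By the worst-case bound, the maintained embedding is edge-update-efficient in the sense of \cite{source}, with $K$ polynomial in $d$.

For regression we use the following result of Clarkson and Woodruff~\cite{cw}, in the form quoted in \cite[Theorem~2]{source}. A \textsf{CountSketch} $\mathbf S$ has in each column, independently, one uniformly placed entry with a random sign. There is a number of rows $q=O(d^2\epsilon^{-2}\log^6(d/\epsilon))$ with the following property. For fixed $\mathbf M$ and $\mathbf b$, with probability at least $2/3$, the residual of $(\mathbf{SM})^\dag\mathbf{Sb}$ is at most $1+\epsilon$ times the optimum.

\begin{corollary}
\label{corollary:regression}
Let $\mathbf M$ be the embedding maintained in Theorem~\ref{theorem:upper}, and let $j\ge3$.
\begin{enumerate}
\item The exact solution $\mathbf M^\dag\mathbf b$ can be maintained deterministically in $O(d^{j+2})$ amortized and $O(d^{j+4})$ worst-case time, whatever the rank of $\mathbf M$.
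\item For an update sequence fixed in advance, we can maintain in $O(d^{j+1}+qd^2)$ amortized time a vector that, after any given update, is a $(1+\epsilon)$-approximate solution with probability at least $2/3$.
\end{enumerate}
For $j=2$, the same holds with an additional factor $O(\log^2d)$.
\end{corollary}

\begin{proof}
For the first claim, we maintain $\mathbf M^*\mathbf M$ and $\mathbf M^*\mathbf b$ in $O(d^2)$ time per changed row. Then we compute $\mathbf M^\dag\mathbf b=(\mathbf M^*\mathbf M)^\dag\mathbf M^*\mathbf b$ in $O(d^3)$ time.

For the second claim, each inserted node receives a new column of $\mathbf S$, as in \cite{source}. A changed row of $\mathbf M$ affects one row of $\mathbf{SM}$, so we can maintain $\mathbf{SM}$ and $\mathbf{Sb}$ in $O(d)$ time per changed row. We then solve the sketched problem in $O(qd^2)$ time. The embedding algorithm is deterministic, so $\mathbf M$ is independent of $\mathbf S$ and the quoted result applies.
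\end{proof}

\section{A matching lower bound}
\label{sec:lower}

In this section, we show that the exponents of Theorem~\ref{theorem:upper} cannot be improved between the breakpoints. The hard instance is a tree that branches $\lceil\lambda\rceil$ times. The branchings are spaced so that a leaf that looks into a side branch never sees past the next branching.

\begin{theorem}
\label{theorem:lower}
Fix $\alpha>1$, and let $j=\lceil\lambda\rceil$. For every sufficiently large $d$, there are two forests on $O(d^j)$ nodes that differ in one edge and have the following property. Any $\alpha$-approximate embedding of the first and any $\alpha$-approximate embedding of the second differ in at least $d/2$ entries in each of $\Omega(d^j)$ rows.
\end{theorem}

\begin{proof}
Since $j-1<\lambda$, we have $(\alpha-1)2^{j-1}<\alpha$. So there is a positive integer $p$, depending only on $\alpha$, such that $R=2^{j-1}p+1$ satisfies $(\alpha-1)R\le\alpha(p-2)$. Put $h_0=0$, and $h_i=R-2^{j-i}p$ for $1\le i\le j$. Then $1=h_1<\dots<h_j=R-p$, and
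\begin{equation}
\label{eq:heights}
\alpha(h_j+2)\le R,
\qquad\qquad
2h_{i+1}-h_i=R\quad(1\le i<j).
\end{equation}

Let $d\ge2h_j$ and $\beta=\lfloor d/(2h_j)\rfloor$. Let $T$ be the following rooted tree, whose root has height $h_j$ and whose leaves have height $0$. A node of height $h\ge1$ has $\beta$ children if $h\in\{h_1,\dots,h_j\}$, and one child otherwise. Then $T$ has $\beta^j=\Omega(d^j)$ leaves and $O(d^j)$ nodes. The first forest consists of $T$ and a separate star with $d$ leaves. The second forest has one more edge, between the root of $T$ and the center of the star.

Fix a leaf $x$ of $T$, and let $x_i$ be its ancestor of height $h_i$. Consider a node $y$ of $T$ whose height lies in $[h_{i-1},h_i)$. If $y$ is not a descendant of $x_i$, then $i<j$ and the lowest common ancestor of $x$ and $y$ has height at least $h_{i+1}$. In this case,
\[
\dist(x,y)>2h_{i+1}-h_i=R .
\]
The node $x_i$ has exactly $\beta$ descendants at each height in $[h_{i-1},h_i)$. Counting the root as well, $B(x,R)$ contains at most $1+\beta h_j$ nodes of $T$. So it contains at most $d/2$ nodes of $T$ other than $x$.

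In the second forest, $\tau_d(x)\le h_j+2$. By Equation~\ref{eq:heights}, the row of $x$ consists of $d$ distinct nodes of $B(x,R)\setminus\{x\}$. At least $d/2$ of them belong to the star. In the first forest the star is unreachable from $x$, so none of its nodes occurs in the row of $x$.
\end{proof}

The proof uses only that all entries of the row of $x$ lie in its component and, in the second forest, within distance $\alpha\tau_d(x)$. So the bound also holds for this weaker notion of approximation, and for any order of the entries.

\begin{corollary}
\label{corollary:tight}
Let $j\ge3$ and $\alpha_j<\alpha<\alpha_{j-1}$. Over graphs of arbitrary size, the optimal amortized cost of maintaining an $\alpha$-approximate embedding is $\Theta(d^j)$ changed rows and $\Theta(d^{j+1})$ time per update. For $j=2$, the same holds up to factors $O(\log d)$ and $O(\log^2d)$, respectively.
\end{corollary}

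\begin{proof}
Here $j=\lfloor\lambda\rfloor+1=\lceil\lambda\rceil$, so Theorem~\ref{theorem:upper} gives the upper bounds. For the lower bounds, we build the first forest of Theorem~\ref{theorem:lower}. Then we alternately insert and delete the extra edge, until these updates make up at least half of the sequence. In every correct execution, each of them changes $\Omega(d^j)$ rows and rewrites $\Omega(d^{j+1})$ entries.
\end{proof}

\section{Discussion}
\label{sec:discussion}

We describe what the results leave open and which of their assumptions are needed.

\begin{itemize}
\item {\em The breakpoints.}
For $\alpha=\alpha_j$ with $j\ge2$, we do not determine the optimal exponent. Theorems~\ref{theorem:upper} and~\ref{theorem:lower} place the amortized number of changed rows between $\Omega(d^j)$ and $O(d^{j+1})$. The upper bound improves to $O(d^{j+2/(j+1)})$, as follows.

Let $r^*=\lceil d^{1/(j+1)}\rceil$. For every integer $r\le r^*$, we apply Theorem~\ref{theorem:radius} with this $j$ and $\sigma=1$. This gives $(r,\alpha r)$-samples, with $O((r^*)^2d^j)$ changes in total. We concatenate them in increasing order of $r$. After them we put the samples with $r_m>r^*$ from the proof of Theorem~\ref{theorem:upper}. These use $j+1$ in place of $j$, so they contribute $O(d^{j+1}/(r^*)^{j-1})$ changes. Both terms are $O(d^{j+2/(j+1)})$. If $\tau_i(x)\le r^*$, the $i^{th}$ entry comes from a sample with $r\le\tau_i(x)$. Otherwise the argument of Theorem~\ref{theorem:upper} applies, because the added samples lie within distance $\alpha r^*<\alpha\tau_i(x)$.

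\item {\em Other gaps.}
Our worst-case bounds exceed the amortized ones by a factor $O(d^2)$, and we do not know whether any gap is necessary. For $\alpha\ge2$, our results only place the amortized number of changed rows between $\Omega(d)$ and $O(d^2\log d)$.

\item {\em The regression problem.}
Corollary~\ref{corollary:regression} solves regression over the maintained matrix. It does not compare the residual with that of an exact nearest neighborhood embedding. The lower bound on time concerns algorithms that produce the changed rows, as those of \cite{source} do. It does not cover algorithms that represent $\mathbf M$ implicitly.

\item {\em Directed and weighted graphs.}
For $\alpha<2$, neither class admits a bound in terms of $d$ alone. In a digraph, let $n-2$ nodes each have a single arc, leading to $u$. Inserting an arc from $u$ to the remaining node changes all their rows. For edge lengths, take a large star with edges of length $1$ and a star with $d$ edges of length $\eta$, where $\alpha(1+2\eta)<2$. Joining the two centers by an edge of length $\eta$ forces a node of the small star into the row of every leaf of the large one.
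\end{itemize}

\section{Conclusion}
\label{sec:conclusion}

We studied the $d$-nearest neighborhood embedding of a dynamic graph when the listed nodes may be too far away by a factor $\alpha$. For every fixed $\alpha>1$, the embedding and its exact regression solution can be maintained deterministically in time polynomial in $d$ and independent of $n$. For $\alpha<2$, apart from the breakpoints $\alpha=2^j/(2^j-1)$, the optimal amortized time for maintaining the embedding has exponent exactly
\[
1+\Bigl\lceil\log_2\frac{\alpha}{\alpha-1}\Bigr\rceil .
\]

\begin{thebibliography}{99}

\bibitem{gather}
G.~Aggarwal, R.~Panigrahy, T.~Feder, D.~Thomas, K.~Kenthapadi, S.~Khuller and A.~Zhu.
Achieving anonymity via clustering.
{\em ACM Transactions on Algorithms}, 6(3), 2010.

\bibitem{acim}
D.~Aingworth, C.~Chekuri, P.~Indyk and R.~Motwani.
Fast estimation of diameter and shortest paths (without matrix multiplication).
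{\em SIAM Journal on Computing}, 28(4), 1999.

\bibitem{bfn}
J.~van den Brand, S.~Forster and Y.~Nazari.
Fast deterministic fully dynamic distance approximation.
In {\em FOCS}, 2022. arXiv:2111.03361.

\bibitem{exact}
M.~H. Chehreghani.
On the theory of dynamic graph regression problem.
arXiv:1903.10699, 2019.

\bibitem{source}
M.~H. Chehreghani.
Sublinear update time randomized algorithms for dynamic graph regression.
arXiv:1905.11963, 2019.

\bibitem{cw}
K.~L. Clarkson and D.~P. Woodruff.
Low-rank approximation and regression in input sparsity time.
{\em Journal of the ACM}, 63(6), 2017.

\bibitem{nndescent}
W.~Dong, M.~Charikar and K.~Li.
Efficient $k$-nearest neighbor graph construction for generic similarity measures.
In {\em WWW}, 2011.

\bibitem{emmz}
A.~Epasto, M.~Mahdian, V.~Mirrokni and P.~Zhong.
Massively parallel and dynamic algorithms for minimum size clustering.
In {\em SODA}, 2022. arXiv:2106.02685.

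\bibitem{frederickson}
G.~N. Frederickson.
Data structures for on-line updating of minimum spanning trees, with applications.
{\em SIAM Journal on Computing}, 14(4), 1985.

\bibitem{harpeled}
S.~Har-Peled.
Computing the $k$ nearest-neighbors for all vertices via Dijkstra.
arXiv:1607.07818, 2016.

\bibitem{jpw}
S.~Jiang, B.~Peng and O.~Weinstein.
The complexity of dynamic least-squares regression.
In {\em FOCS}, 2023. arXiv:2201.00228.

\end{thebibliography}

\end{document}
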